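# Simultaneous Elimination of Excess Information in Parametric Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear optimization problem with $n$ variables, arbitrarily many constraints and the cost vector as parameter, together with its Haar dual. Goberna, Jornet and Molina determined when one constraint can be deleted without changing the feasible set, the value functions or the optimal set mappings. We extend their tests to arbitrary sets of constraints and determine how far individual superfluity is from simultaneous superfluity. Let $d$ be the codimension of the feasible set, with $d=n+1$ if that set is empty. For each of these mappings, the individually superfluous constraints can be partitioned into $\kappa(d)$ sets, any one of which can be deleted as a whole. Here $\kappa(0)=\kappa(1)=2$, $\kappa(2)=3$, and $\kappa(d)=d$ for $d\ge 3$. The same holds for extraneous variables. For consistent systems the bound is best possible for every $d$, except for the dual optimal set, where two sets suffice. Moreover, for every $k\ge2$, a partition into $k$ such sets exists as soon as it exists for every finite subset.

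**Key Words:** linear inequality systems, linear semi-infinite programming, redundancy, extraneous variables, hypergraph colouring.

**Mathematics Subject Classifications:** 90C34; 90C05; 52A35; 05C15

## 1 Introduction

Let $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ be a system of linear inequalities in $\mathbb R^n$, $n\geq 1$. No assumption is made on the index set $T$ or on the coefficients. Each $c\in\mathbb R^n$ determines the dual pair

$$P(c):\quad \inf\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T,$$

$$D(c):\quad \sup\ \Psi(\lambda):=\sum_{t\in T}\lambda_tb_t\quad\text{s.t.}\quad \sum_{t\in T}\lambda_ta_t=c,\ \ \lambda\in\mathbb R_+^{(T)},$$

where $\mathbb R_+^{(T)}$ consists of the nonnegative functions on $T$ with finite support. We write $F$, $F^*(c)$ and $v(c)$ for the feasible set, optimal set and value of $P(c)$, and $\Lambda^*(c)$ and $v^D(c)$ for the optimal set and value of $D(c)$. As usual, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. A system is *strongly inconsistent* if it has a finite inconsistent subsystem.

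Given $S\subset T$, let $\sigma_S$ be the system that remains after deleting the constraints indexed by $S$. The subscript $S$ marks the objects attached to $\sigma_S$, and we abbreviate $\{s\}$ to $s$. Solutions of $D_S(c)$ are extended by zero on $S$. The set $S$ is called

- *redundant* if $F_S=F$;
- *PVS* or *POS* (superfluous for the primal value or optimal set) if $v_S=v$ or $F_S^*=F^*$, respectively;
- *DVS* or *DOS* (superfluous for the dual value or optimal set) if $v_S^D=v^D$ or $\Lambda_S^*=\Lambda^*$, respectively;
- *extraneous* if every nonempty $\Lambda^*(c)$ has an element vanishing on $S$;
- *strongly extraneous* if all elements of all the sets $\Lambda^*(c)$ vanish on $S$.

An index has one of these properties when its singleton does. For indices, these notions were characterized and compared by Goberna, Jornet and Molina [9]. Their remaining notion, that of a nonessential constraint, involves no deletion and is not treated here.

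A test for one index does not justify deleting several indices, as a repeated constraint shows. The obstruction can be subtler than repetition.

**Example 1.1** In $\mathbb R^2$, let $a_t=(\cos(2\pi t/5),\sin(2\pi t/5))'$ and $b_t=0$, with $t\in\mathbb Z/5\mathbb Z$. Every nonzero point violates at least two constraints, so $F=\{0_2\}$ and every index is redundant. The point $-(a_t+a_{t+1})$ violates only the constraints $t$ and $t+1$, so no redundant set contains two consecutive indices. Hence $T$ is not a union of two redundant sets.

We say that a set *splits into $k$ sets* with a given property if it is the union of $k$ pairwise disjoint, possibly empty, sets with that property. With the convention $\dim\emptyset=-1$, put

$$d:=n-\dim F,\qquad \kappa(d):=\begin{cases}2,& d\le1,\\ 3,& d=2,\\ d,& d\ge3.\end{cases}$$

Our main result is the following.

**Theorem 1.1** *Let $\mathcal P$ be one of the properties redundant, PVS, POS, DVS, extraneous and DOS. Let $W\subset T$ be a set of indices, each of which has property $\mathcal P$.*

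*(i) $W$ splits into $\kappa(d)$ sets with property $\mathcal P$. If $\mathcal P$ is DOS and $\sigma$ is not strongly inconsistent, then two sets suffice.*

*(ii) For every integer $k\ge2$, $W$ splits into $k$ sets with property $\mathcal P$ if and only if every finite subset of $W$ does.*

*(iii) If $\mathcal P$ is not DOS, then for every $d\in\{0,\dots,n\}$ the bound $\kappa(d)$ is attained by a finite consistent system. For $n\ge2$, the bound $2$ for DOS is attained by a consistent system. Also for $n\geq 2$, the bound $\kappa(n+1)$ is attained by a finite inconsistent system for each $\mathcal P$ other than extraneous.*

We also characterize the sets, finite or infinite, that have each of the seven properties (Propositions 4.1, 5.1, 6.1 and 7.1). Their singleton cases are the phenomena characterized in [9, Propositions 3.1, 4.1, 5.1, 5.2 and 6.1]. Section 3 contains the combinatorial part of the argument. Sections 4 to 7 treat the properties in turn, and Section 8 assembles the proof of Theorem 1.1.

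Redundant constraints and extraneous variables go back to Boot [4] and to Charnes, Cooper and Thompson [7]. For redundancy in infinite systems see [10, 11]. Proposition 4.1 is a routine application of Farkas' Lemma, for which we claim no novelty. The danger of deleting individually redundant constraints together is familiar in parallel redundancy removal. Avis and Jordan [1] avoid it, for finite consistent systems, by first eliminating hidden equalities and then duplicates. The uniqueness of facet inequalities, on which this rests, gives the bound $2$ for finite systems with $d=0$.

Finite homogeneous systems with $F=\{0_n\}$ and all constraints redundant are the positively $2$-spanning configurations of Marcus [14]; see also Wotzlaw and Ziegler [16]. Those papers study the size of minimal configurations. For such systems, the classical bound $2d$ on the size of a positive basis gives $2d+1$ sets in Theorem 1.1(i). The theorem can also be read as a result on splitting covers by open halfspaces. Covers by other convex sets can behave quite differently: Elekes, Mátrai and Soukup [8] construct an infinite-fold cover of the plane by closed rectangles that does not split into two covers. We know of no earlier result giving the exact bound in (i), or statement (ii).

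Several ideas in the proofs are borrowed. Lemma 3.1 is an analogue of Brooks' theorem [5]. Its proof uses Lovász's notion of degree in hypergraphs [12] and his proof of Brooks' theorem [13], and its last step is a dual form of Balinski's connectivity argument [2]. Lemma 3.2 starts from the compactness argument of de Bruijn and Erdős [6]. That argument alone does not give (ii), because a set can fail to be superfluous although all its finite subsets are superfluous. Indeed, (ii) is false for $k=1$. Lemma 2.1 adapts exchange arguments from [9].

## 2 Preliminaries

The symbols conv, cone, cl and ri stand for the convex hull, the generated convex cone, the closure and the relative interior. All cones contain the origin, and $\operatorname{lin}C:=C\cap(-C)$. Put

$$z_t:=\begin{pmatrix}a_t\\ b_t\end{pmatrix},\qquad e:=\begin{pmatrix}0_n\\1\end{pmatrix},\qquad K_S:=\operatorname{cone}\big(\{z_t: t\in T\setminus S\}\cup\{-e\}\big),\qquad K:=K_\emptyset .$$

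We use the following facts from [10]. The system $\sigma_S$ is inconsistent if and only if $e\in\operatorname{cl}K_S$, and strongly inconsistent if and only if $e\in K_S$. If $\sigma_S$ is consistent, then $a'x\ge b$ holds on $F_S$ if and only if $(a,b)\in\operatorname{cl}K_S$ (Farkas' Lemma). In all cases,

$$v_S^D(c)=\sup\{\alpha\in\mathbb R:(c,\alpha)\in K_S\}.\tag{1}$$

If $F\neq\emptyset$, then $\operatorname{lin}\operatorname{cl}K$ is the space of equations valid on $F$, which has dimension $d$. If $F=\emptyset$, then $d=n+1$. Thus we always have

$$\dim\operatorname{lin}\operatorname{cl}K\le d.\tag{2}$$

Besides the theorems of Carathéodory, Radon and Helly, we need the following classical results.

**(A)** If each of $m+1$ finite families of compact convex sets in $\mathbb R^m$ has empty intersection, then one can select a member from each family so that the selected sets have empty intersection. This is Lovász's colourful Helly theorem; see [3].

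**(B)** If $Y\subset\mathbb R^m$ is nonempty and bounded, then $\operatorname{cl}\operatorname{conv}Y$ is the convex hull of its extreme points, and these belong to $\operatorname{cl}Y$ [15, Sections 17 and 18].

**(C)** A convex set in $\mathbb R^m$ is partitioned by the relative interiors of its nonempty faces. If a face $\Phi$ meets the relative interior of a different face $\Phi'$, then $\Phi'\subset\Phi$ and $\dim\Phi'<\dim\Phi$ [15, Section 18].

**(D)** A real square matrix with nonnegative off-diagonal entries has a real eigenvalue with a nonzero nonnegative eigenvector. This is the Perron–Frobenius theorem, applied after adding a multiple of the identity.

A finite set $J\subset T\setminus S$ is called *tight for $\sigma_S$* if

$$v_S^D\Big(\sum_{t\in J}a_t\Big)=\sum_{t\in J}b_t .$$

"Tight" alone means tight for $\sigma$. In particular, an index $s$ is tight when $v^D(a_s)=b_s$. By (1), the empty set is tight for $\sigma_S$ exactly when $\sigma_S$ is not strongly inconsistent.

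**Lemma 2.1** *(i) A feasible solution of $D_S(c)$ is optimal if and only if its support is tight for $\sigma_S$. Every subset of a set that is tight for $\sigma_S$ is tight for $\sigma_S$.*

*(ii) If $\sigma$ is not strongly inconsistent and $s$ is not tight, then $K_s=K$.*

**Proof.** (i) Let $\lambda\in\Lambda_S^*(c)$, and let $\mu\ge0$ satisfy $\operatorname{supp}\mu\subset\operatorname{supp}\lambda$. Choose $\varepsilon>0$ with $\varepsilon\mu\le\lambda$. If $\nu$ were feasible for $D_S(\sum_t\mu_ta_t)$ with $\Psi(\nu)>\Psi(\mu)$, then $\lambda+\varepsilon(\nu-\mu)$ would be feasible for $D_S(c)$ and better than $\lambda$. Hence $\mu$ is optimal for its own right-hand side. A finite set is tight for $\sigma_S$ exactly when its indicator function is optimal for its own right-hand side, so both assertions follow.

(ii) Since $v^D(a_s)>b_s$, we have $z_s+\varepsilon e=w+\delta z_s$ for some $\varepsilon>0$, $w\in K_s$ and $\delta\ge0$. If $\delta\ge1$, then $e\in K$, which is excluded. So $\delta<1$ and $z_s=(w-\varepsilon e)/(1-\delta)\in K_s$. ∎

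In particular, a strongly inconsistent system has no tight sets.

## 3 Two colouring lemmas

In this section $Z+s$ abbreviates $Z\cup\{s\}$.

**Lemma 3.1** *Let $B\subset\mathbb R^m$ be a convex cone, let $W$ be finite, and let $a_t\in\mathbb R^m$ for $t\in W$. Suppose that*
$$E(u):=\{t\in W:a_t'u<0\}$$
*has at least two elements for every $u\in B\setminus\{0\}$. Then $W$ splits into $\kappa(m)$ sets, none of which contains a set $E(u)$ with $u\in B\setminus\{0\}$.*

**Proof.** Put $k:=\kappa(m)$, so that $k\ge m$. Call a subset of $W$ *dependent* if it contains some $E(u)$ with $u\in B\setminus\{0\}$, and *independent* otherwise. A *circuit* is a minimal dependent set. Every circuit is of the form $E(u)$ and has at least two elements. A *colouring* of a set is a splitting of it into $k$ independent sets. We shall use repeatedly that

$$E\Big(\sum_i\mu_iu_i\Big)\subset\bigcup_{\mu_i>0}E(u_i)\qquad\text{when all }\mu_i\ge0.\tag{3}$$

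Suppose that $W$ has no colouring. Replace $W$ by a minimal subset $W'$ with no colouring, and $B$ by the convex cone $\{u\in B:E(u)\subset W'\}$. This preserves the hypothesis and the independent subsets of $W'$. So we may assume that every proper subset of $W$ has a colouring.

Let $G$ be the graph on $W$ in which two indices are adjacent when they lie in a common circuit. Let $N(s)$ be the set of neighbours of $s$.

*Step 1. Let $S_1,\dots,S_k$ be disjoint independent subsets of $W\setminus\{s\}$ such that every $S_i+s$ is dependent. Then $k=m$, and there are circuits $E_i+s$, with $\emptyset\ne E_i\subset S_i$, such that $N(s)=E_1\cup\dots\cup E_k$.*

Each $S_i+s$ contains a circuit, which must have the form $E_i+s$ with $\emptyset\neq E_i\subset S_i$. Choose $u_i\in B$ with $E(u_i)=E_i+s$ and $a_s'u_i=-1$.

Suppose that $\sum_i\mu_iu_i=0$ with $\mu\ne0$. Then $\sum_i\mu_i=0$, and

$$p:=\sum_{\mu_i>0}\mu_iu_i=\sum_{\mu_i<0}|\mu_i|u_i\in B$$

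satisfies $a_s'p<0$. By (3) and the disjointness of the $E_i$, we get $E(p)=\{s\}$, contrary to the hypothesis. Hence the $u_i$ are linearly independent. It follows that $k=m$ and that they form a basis of $\mathbb R^m$.

Now let $E(u)$, with $u\in B$, be any circuit containing $s$. Write $u=\sum_i\mu_iu_i$ and put

$$p:=u+\sum_{\mu_i<0}|\mu_i|u_i=\sum_{\mu_i>0}\mu_iu_i .$$

Then $p\in B$ and $a_s'p<0$. By the second expression, an index $t\ne s$ of $E(p)$ lies in some $E_i$ with $\mu_i>0$. It therefore lies in no $E_j$ with $\mu_j<0$, and the first expression gives $t\in E(u)$. So $E(p)\subset E(u)$, and minimality yields $E(u)=E(p)\subset(E_1\cup\dots\cup E_k)+s$. This proves Step 1.

For every $s\in W$, Step 1 applies to any colouring of $W\setminus\{s\}$. Hence $\kappa(m)=m$, that is, $m\ge3$. Moreover, all degrees in $G$ are at least $3$.

*Step 2. If $Z\subset N(s)$ is independent and $G-Z$ is connected, then $Z+s$ is contained in a circuit.*

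Give colour $1$ to $Z$. Process the elements of $W\setminus(Z+s)$ in order of nonincreasing distance from $s$ in $G-Z$. When an element is processed it still has an uncoloured neighbour, so by Step 1 it can be added to one of the $k$ classes while keeping that class independent. We obtain a colouring $S_1,\dots,S_k$ of $W\setminus\{s\}$ with $Z\subset S_1$. Applying Step 1 to this colouring gives $Z\subset N(s)\cap S_1=E_1$.

*Step 3. The graph $G$ is complete.*

First, $G$ is $2$-connected. Otherwise $W$ would be the union of two proper subsets that share at most one index, with every circuit contained in one of them. After a permutation of colours, their colourings would combine into a colouring of $W$.

Suppose that $G$ is not complete. As in [13], there is then a vertex $s$ with nonadjacent neighbours $t_1,t_2$ such that $G-\{t_1,t_2\}$ is connected. If $G$ is $3$-connected, any induced path $t_1,s,t_2$ will do. Otherwise choose $s$ so that $G-s$ has a cut vertex. By $2$-connectivity, each end block of $G-s$ contains a neighbour of $s$ that is not a cut vertex of $G-s$. Take such neighbours $t_1,t_2$ in two different end blocks. Then $G-\{s,t_1,t_2\}$ is connected and contains a third neighbour of $s$.

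The set $\{t_1,t_2\}$ is independent. By Step 2 it lies in a circuit, which contradicts the nonadjacency of $t_1$ and $t_2$.

Combining Steps 2 and 3, we obtain:

$$\text{if $Z$ is independent and $s\notin Z$, then $Z+s$ is contained in a circuit.}\tag{4}$$

*Step 4. There are disjoint sets $Z_0,U\subset W$, with $|U|=m+1$, such that $Z_0+s+t$ is a circuit for all distinct $s,t\in U$.*

Let $Z$ be a maximal independent set, fix $r\in Z$, and put $Z_0:=Z\setminus\{r\}$. Since $W$ has no colouring, $|W\setminus Z|\ge m$. For $s\notin Z$, the set $Z+s=Z_0+r+s$ is dependent, and hence is a circuit by (4).

Let $s,t\notin Z$ be distinct. If $Z_0+s+t$ were independent, then by (4) the set $Z+s+t$ would lie in a circuit. This is impossible, since it properly contains the circuit $Z+s$. So $Z_0+s+t$ is dependent. As $Z_0+s$ is independent, (4) shows that $Z_0+s+t$ is a circuit. We can thus take for $U$ any $m+1$ elements of $(W\setminus Z)+r$.

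*Step 5. A contradiction.*

Choose $\gamma\ne0$ with $\sum_{t\in U}\gamma_ta_t=0$. Since $|U|\ge3$, either some coordinate of $\gamma$ vanishes or two coordinates have the same sign. After replacing $\gamma$ by $-\gamma$ if necessary, there is therefore $s\in U$ with

$$\gamma_s\ge0\qquad\text{and}\qquad U_+:=\{t\in U\setminus\{s\}:\gamma_t>0\}\ne\emptyset .$$

For $j\in U_+$ choose $u_j\in B$ with $E(u_j)=Z_0+s+j$. The matrix $(a_i'u_j)_{i,j\in U_+}$ has nonnegative off-diagonal entries. By (D), there are $\rho\in\mathbb R$ and a nonzero $\mu\ge0$ such that $u:=\sum_{j\in U_+}\mu_ju_j\in B$ satisfies

$$a_i'u=\rho\mu_i\qquad(i\in U_+).$$

We have $a_s'u<0$ and $E(u)\subset(Z_0+s)\cup U_+$. Since $Z_0+s$ is independent, $E(u)$ meets $U_+$, and so $\rho<0$. For the remaining indices $t\in U\setminus(U_++s)$ we have $\gamma_t\le0\le a_t'u$. Consequently

$$0=\sum_{t\in U}\gamma_ta_t'u\le\rho\sum_{i\in U_+}\gamma_i\mu_i<0 .$$

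This contradiction proves the lemma. ∎

The second lemma shows when all finite obstructions can be dealt with by colouring only finitely many indices.

**Lemma 3.2** *Let $\mathcal E$ be a family of finite subsets of a set $W$, and let $k$ be a positive integer. Assume that:*

*(a) every finite subset of $W$ splits into $k$ sets that contain no member of $\mathcal E$;*

*(b) if $Z\subset W$ and $E_1,E_2,\ldots$ is an infinite sequence in $\mathcal E$ such that the sets $E_j\setminus Z$ are pairwise disjoint, then $Z$ contains a member of $\mathcal E$.*

*Then there are disjoint finite sets $J_1,\dots,J_k\subset W$, with union $J$, such that every member of $\mathcal E$ meets $J\setminus J_i$ for every $i$.*

**Proof.** By (a) and the compactness of $\{1,\dots,k\}^W$, the set $W$ splits into sets $C_1,\dots,C_k$ that contain no member of $\mathcal E$.

Fix $i$. The sets $E\setminus C_i$, $E\in\mathcal E$, are nonempty, and by (b) they include no infinite pairwise disjoint sequence. A maximal pairwise disjoint collection of them is therefore finite. Its union is a finite set $Y_i\subset W\setminus C_i$ that meets every member of $\mathcal E$. Take $J:=Y_1\cup\dots\cup Y_k$ and $J_i:=J\cap C_i$. ∎

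## 4 Superfluous sets relative to the primal mappings

**Proposition 4.1** *For $S\subset T$, the following are equivalent:*

*(i) $S$ is redundant.*

*(ii) $S$ is PVS.*

*(iii) $S$ is POS.*

*(iv) Either $e\in\operatorname{cl}K_S$, or $z_s\in\operatorname{cl}K_S$ for all $s\in S$.*

**Proof.** Clearly (i) implies (ii) and (iii). Taking $c=0_n$ shows that (iii) implies (i). If some $x\in F_S$ violates the constraint $s\in S$, then $v_S(a_s)\le a_s'x<b_s\le v(a_s)$. So (ii) implies (i). Finally, (i) and (iv) are equivalent by the consistency criterion and Farkas' Lemma. ∎

In the next three statements $\sigma$ is consistent. A translation of the variables does not change the redundant sets, so we assume that $0_n\in\operatorname{ri}F$. Let $A$ be the linear span of $F$ and let $L:=A^\perp$, so that $\dim L=d$. Put

$$T_0:=\{t\in T:b_t=0\}.$$

Then $b_t<0$ for $t\notin T_0$. For $t\in T_0$, the function $a_t'x$ attains its minimum over $F$ at a relative interior point, so $a_t\in L$.

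Let $V(x):=\{t\in T:a_t'x<b_t\}$. Then $F_S=\{x:V(x)\subset S\}$, and $V(u)\neq\emptyset$ for $u\in L\setminus\{0_n\}$. Moreover,

$$V(x)\subset V(x_1)\cup\dots\cup V(x_r)\qquad\text{if }x\in\operatorname{conv}\{x_1,\dots,x_r\}.\tag{5}$$

Since $V(0_n)=\emptyset$, it follows that

$$V(\varepsilon u)=V(u)\cap T_0\qquad\text{if $V(u)$ is finite and $\varepsilon>0$ is small enough.}\tag{6}$$

**Lemma 4.1** *Let $\sigma$ be consistent. Then $S$ is redundant if and only if $F_S\cap A=F$ and $F_S\cap L=\{0_n\}$.*

**Proof.** Only sufficiency needs proof. Let $x=x_A+x_L\in F_S$, with $x_A\in A$ and $x_L\in L$. For small $\varepsilon>0$ we have $-\varepsilon x_A\in F$. The point $\varepsilon x_L/(1+\varepsilon)$ is a convex combination of $x$ and $-\varepsilon x_A$, so it belongs to $F_S\cap L$. Hence $x_L=0_n$ and $x\in F_S\cap A=F$. ∎

**Lemma 4.2** *Let $\sigma$ be consistent. Every finite set $W\subset T_0$ of redundant indices splits into $\kappa(d)$ redundant sets.*

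**Proof.** Let $B:=\operatorname{cone}(F_W\cap L)$. For $u\in B\setminus\{0_n\}$ there is $\varepsilon>0$ with $\varepsilon u\in F_W$, and then

$$V(\varepsilon u)=\{t\in W:a_t'u<0\}.$$

This set is nonempty. It is not a singleton, because each index of $W$ is redundant.

Lemma 3.1, applied in $L$, splits $W$ into $\kappa(d)$ sets $S_i$ that contain none of these sets. Thus $F_{S_i}\cap L=\{0_n\}$. The constraints in $T_0$ hold throughout $A$, so also $F_{S_i}\cap A=F$. Now apply Lemma 4.1. ∎

**Proposition 4.2** *Let $\sigma$ be consistent, let $W$ be a set of redundant indices, and let $k\ge2$. If every finite subset of $W\cap T_0$ splits into $k$ redundant sets, then so does $W$.*

**Proof.** We shall reduce the two conditions of Lemma 4.1 to countably many finite tasks, together with a requirement on certain disjoint pairs of indices.

*Step 1: the subspace $A$.* For $t\notin T_0$, let $p_t$ be the orthogonal projection of $a_t/b_t$ onto $A$. Then

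$$F_S\cap A=\{x\in A:p_t'x\le1\text{ for all }t\notin S\cup T_0\}.$$

The points $p_t$ form a bounded set, because $F$ is a neighbourhood of the origin in $A$. Put

$$Q:=\operatorname{cl}\operatorname{conv}\big(\{0_n\}\cup\{p_t:t\notin T_0\}\big).$$

Call a nonzero extreme point $q$ of $Q$ *isolated* if some neighbourhood of $q$ contains $p_t$ for only finitely many $t$. In that case $T_q:=\{t\notin T_0:p_t=q\}$ is nonempty by (B), and $q$ is not in the closure of the remaining points $p_t$.

Suppose that $q$ is isolated and $T_q=\{s\}$. Then $q$ does not belong to

$$Q':=\operatorname{cl}\operatorname{conv}\big(\{0_n\}\cup\{p_t:t\notin T_0,\ t\ne s\}\big),$$

since otherwise it would be an extreme point of $Q'$, contrary to (B). By separation and scaling, there is $x\in A$ with $p'x\le1<q'x$ for all $p\in Q'$. So $s$ is not redundant, and $s\notin W$.

Hence, whenever $q$ is isolated and $T_q\subset W$, we can select two distinct indices in $T_q$. We call them *partners*. The selected pairs are mutually disjoint and do not meet $T_0$.

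*Step 2: finite obstructions in $L$.* Let $\mathcal E$ be the family of those sets $V(u)$, $u\in L\setminus\{0_n\}$, that are finite subsets of $W\cap T_0$. A redundant set contains no member of $\mathcal E$, so condition (a) of Lemma 3.2 holds for $W\cap T_0$.

To check (b), let $u_1,u_2,\ldots\in L\setminus\{0_n\}$ be such that $V(u_j)\in\mathcal E$ and the sets $V(u_j)\setminus Z$ are pairwise disjoint. Finitely many homogeneous open halfspaces cover $L\setminus\{0_n\}$, so one of them contains $d+2$ terms of the sequence. By Radon's theorem, two disjoint groups of these terms have a common point $u$ in their convex hulls. This point lies in the halfspace, so $u\ne0_n$. By (5), $V(u)$ is a finite subset of $Z\cap W\cap T_0$, as required.

Let $J_1,\dots,J_k$ and $J\subset W\cap T_0$ be given by Lemma 3.2.

*Step 3: the remaining obstructions in $L$.* Put

$$X_i:=\{u\in L\setminus\{0_n\}:V(u)\subset W\setminus(J\setminus J_i)\}.$$

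For $u\in X_i$ the set $V(u)$ is infinite. Otherwise (6) would provide a member of $\mathcal E$ that misses $J\setminus J_i$.

The set $X_i$ is a closed convex set with the origin removed. It is therefore the union of an at most countable family of nonempty compact convex sets $X_{ij}$. We claim:

$(*)$ For each $X_{ij}$ and each finite $Z\subset T$, there are $d+1$ indices outside $Z$, no two of them partners, such that every $u\in X_{ij}$ violates one of the corresponding constraints.

The open sets $\{u:a_t'u<b_t\}$ still cover $X_{ij}$ after finitely many indices are discarded. By compactness, we can choose successively finite sets $Z_1,\dots,Z_{d+1}\subset T$, each indexing a cover of $X_{ij}$, such that each avoids $Z$, the preceding sets, and the partners of their elements. Applying (A) in $L$ to the families

$$\big\{X_{ij}\cap\{u:a_t'u\ge b_t\}:t\in Z_l\big\},\qquad l=1,\dots,d+1,$$

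proves $(*)$.

*Step 4: the colouring.* We assign colours $1,\dots,k$ to the elements of $T$. Start by giving colour $i$ to $J_i$. Fix a countable base of open sets of $A$, and arrange the following tasks in one sequence.

- For each basic open set that contains $p_t$ for infinitely many $t$, choose two such indices that are uncoloured and are not partners. Give them colours $1$ and $2$.
- For each $X_{ij}$, choose $d+1$ uncoloured indices as in $(*)$. Give them a colour different from $i$.

After each task, if a newly coloured index has a partner, give that partner a different colour. At every stage the coloured set is finite and contains the partners of its elements, so the process can continue. Finally, colour all indices that the process never reached, again giving different colours to partners.

Let $S_i$ be the set of elements of $W$ with colour $i$. A nonzero $u\in F_{S_i}\cap L$ would satisfy $V(u)\subset S_i$, and so would belong to some $X_{ij}$. The corresponding task excludes this. Thus $F_{S_i}\cap L=\{0_n\}$.

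Next, every nonzero extreme point $q$ of $Q$ lies in $\operatorname{cl}\{p_t:t\notin S_i\cup T_0\}$. If $q$ is not isolated, this follows from the tasks of the first kind. If $q$ is isolated, then $T_q$ contains an index outside $W$ or a pair of partners. Hence each $x\in F_{S_i}\cap A$ satisfies $q'x\le1$ at all extreme points of $Q$, and by (B) on all of $Q$. So $F_{S_i}\cap A=F$, and $S_i$ is redundant by Lemma 4.1. ∎

**Proposition 4.3** *Let $\sigma$ be arbitrary and let $W$ be a set of redundant indices. Then $W$ splits into $\kappa(d)$ redundant sets. For $k\ge2$, it splits into $k$ redundant sets if every finite subset does.*

**Proof.** For consistent $\sigma$, combine Lemma 4.2 and Proposition 4.2.

Let $\sigma$ be inconsistent. Form a system in the variables $(x,\xi)\in\mathbb R^{n+1}$ from the constraints $a_t'x-b_t\xi\ge0$, $t\in T$, together with linear inequalities, carrying new indices, that describe the ball $\|x\|^2+\xi^2\le\xi$.

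Delete a set $S\subset T$ from this system. A nonzero solution has $\xi>0$ and gives $x/\xi\in F_S$. Conversely, $x\in F_S$ gives the solution $\varepsilon(x,1)$ for small $\varepsilon>0$. So the full new system has solution set $\{0_{n+1}\}$, and a subset of $T$ is redundant in it exactly when it is redundant in $\sigma$. The consistent case now applies, with codimension $n+1=d$. ∎

**Example 4.1** For $3\le d\le n$, consider in $\mathbb R^n$ the system

$$x_i\ge0,\qquad 2x_i-\sum_{j=1}^dx_j\ge0\qquad(i=1,\dots,d),\qquad\qquad-\sum_{j=1}^dx_j\ge0 .$$

Its solution set is $\{0_d\}\times\mathbb R^{n-d}$. Each constraint $x_i\ge0$ is redundant, since the others give $x_i\ge\sum_{j\le d,\,j\ne i}x_j\ge0$. For distinct $i,j\le d$, the point with $x_i=x_j=-1$ and all other coordinates zero violates only $x_i\ge0$ and $x_j\ge0$. These $d$ constraints therefore require $d$ redundant sets.

For $d=2$, Example 1.1 with $n-2$ free variables added requires three sets. For $d=0$ and $d=1$, the systems $\{x_1\ge0;\ x_1\ge0\}$ and $\{x_1\ge0;\ x_1\ge0;\ -x_1\ge0\}$ require two.

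**Example 4.2** Let $n\ge2$ and write $x_{n+1}:=-2-x_1-\dots-x_n$. The system

$$x_i\ge0,\qquad x_i\ge-1\qquad(i=1,\dots,n+1)$$

in $\mathbb R^n$ is inconsistent. It remains so when one constraint $x_i\ge0$ is deleted, and it becomes consistent when any two of these are deleted. They therefore require $n+1=\kappa(n+1)$ redundant sets.

## 5 Superfluous sets relative to the dual value

The dual mappings depend on $K$ itself, and not only on its closure. To handle them together, we close cones along the fibres of a linear map. For a linear map $\pi$ on $\mathbb R^{n+1}$ and a convex cone $C\subset\mathbb R^{n+1}$, put

$$C^\pi:=\big\{z:\ z\in\operatorname{cl}\big(C\cap\pi^{-1}(\pi z)\big)\big\}.$$

This is a convex cone between $C$ and $\operatorname{cl}C$, and the operation is monotone and idempotent. Furthermore,

$$z\in\operatorname{cl}C\ \text{ and }\ \pi z\in\operatorname{ri}\pi(C)\quad\Longrightarrow\quad z\in C^\pi.\tag{7}$$

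Indeed, $\operatorname{ri}\pi(C)=\pi(\operatorname{ri}C)$, so some $w\in\operatorname{ri}C$ has $\pi w=\pi z$, and the segment $[w,z[$ lies in $C$ [15, Theorems 6.1 and 6.6].

Call $S$ *$\pi$-removable* if $z_s\in K_S^\pi$ for all $s\in S$. By the properties just listed, this is equivalent to $K_S^\pi=K^\pi$. When $\pi$ is the identity, it means that $K_S=K$.

**Proposition 5.1** *Let $\pi(c,\alpha):=c$. For $S\subset T$, the following are equivalent:*

*(i) $S$ is DVS.*

*(ii) $v_S^D(a_s)\ge b_s$ for all $s\in S$.*

*(iii) $S$ is $\pi$-removable.*

*These conditions imply that $S$ is redundant.*

**Proof.** The fibres of $K_S$ are closed under decreasing $\alpha$, so (1) gives

$$K_S^\pi=\{(c,\alpha)\in\mathbb R^{n+1}:\alpha\le v_S^D(c)\}.$$

Thus (i) says that $K_S^\pi=K^\pi$, while (ii) says that $z_s\in K_S^\pi$ for all $s\in S$. Both are equivalent to (iii). The last assertion follows from $K_S^\pi\subset\operatorname{cl}K_S$ and Proposition 4.1. ∎

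**Proposition 5.2** *Let $\pi$ be any linear map on $\mathbb R^{n+1}$, and let $W$ be a set of $\pi$-removable indices. Then $W$ splits into $\kappa(d)$ $\pi$-removable sets. For $k\ge2$, it splits into $k$ such sets if every finite subset does.*

**Proof.** For the first assertion put $k:=\kappa(d)$. We prove both assertions together.

Add an index $\ast$ with $z_\ast:=-e$, and let $I:=T\cup\{\ast\}$. For each nonempty face $\Phi$ of the convex cone $\pi(K)$, define

$$I_\Phi:=\{t\in I:\pi z_t\in\Phi\},\qquad W_\Phi:=\{t\in W:\pi z_t\in\operatorname{ri}\Phi\},\qquad C_\Phi:=\operatorname{cone}\{z_t:t\in I_\Phi\}.$$

By (C), the sets $W_\Phi$ partition $W$. Since $\Phi$ is a face, a nonnegative combination of the $z_t$ whose image lies in $\Phi$ has positive coefficients only on $I_\Phi$. In particular, $\pi(C_\Phi)=\Phi$.

Consider the homogeneous system $\tau_\Phi:=\{z_t'y\ge0,\ t\in I_\Phi\}$ in $\mathbb R^{n+1}$. Its solution set has codimension $\dim\operatorname{lin}\operatorname{cl}C_\Phi$, which is at most $d$ by (2). A set $S\subset I_\Phi$ is redundant in $\tau_\Phi$ exactly when

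$$\operatorname{cl}\operatorname{cone}\{z_t:t\in I_\Phi\setminus S\}=\operatorname{cl}C_\Phi .\tag{8}$$

Every $\pi$-removable set $S\subset W_\Phi$ satisfies (8). Indeed, each $z_s$ with $s\in S$ is a limit of points of $K_S$ with image $\pi z_s\in\Phi$, and such points are generated by the vectors indexed by $I_\Phi\setminus S$.

Since $\kappa$ is nondecreasing, Proposition 4.3 applied to $\tau_\Phi$ splits $W_\Phi$ into sets $S_{\Phi,1},\dots,S_{\Phi,k}$ that satisfy (8). Put $S_i:=\bigcup_\Phi S_{\Phi,i}$. Fix $i$ and let $H:=K_{S_i}^\pi$. We show by induction on $\dim\Phi$ that $z_s\in H$ for all $s\in S_{\Phi,i}$.

Let $C:=\operatorname{cone}\{z_t:t\in I_\Phi\setminus S_{\Phi,i}\}$. An index occurring here either lies outside $S_i$ or, by (C), lies in $S_{\Phi',i}$ for a face $\Phi'$ of smaller dimension. Hence $C\subset H$ by the induction hypothesis.

By (8), $\operatorname{cl}C=\operatorname{cl}C_\Phi$. So the convex sets $\pi(C)$ and $\Phi$ have the same closure, and therefore the same relative interior. For $s\in S_{\Phi,i}$, implication (7) now gives $z_s\in C^\pi\subset H^\pi=H$. Thus each $S_i$ is $\pi$-removable. ∎

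## 6 Extraneous sets of variables

**Proposition 6.1** *Let $S\subset T$.*

*(i) $S$ is strongly extraneous if and only if it contains no tight index.*

*(ii) $S$ is extraneous if and only if $z_s\in K_S$ for every tight $s\in S$.*

**Proof.** (i) By Lemma 2.1(i), every index in the support of an optimal solution is tight. Conversely, if $s$ is tight, then the indicator function of $\{s\}$ belongs to $\Lambda^*(a_s)$.

(ii) Let $S$ be extraneous and let $s\in S$ be tight. Then $D(a_s)$ is solvable with value $b_s$. An optimal solution $\lambda$ vanishing on $S$ gives $z_s=\sum_t\lambda_tz_t\in K_S$.

Conversely, assume the stated condition and let $\lambda\in\Lambda^*(c)$. All indices in its support are tight, so $(c,v^D(c))=\sum_t\lambda_tz_t\in K_S$. Write this point as $\sum_t\mu_tz_t-\eta e$, where $\mu\in\mathbb R_+^{(T)}$ vanishes on $S$ and $\eta\ge0$. Then $\mu$ is feasible for $D(c)$ and $\Psi(\mu)\ge v^D(c)$. So $\mu\in\Lambda^*(c)$. ∎

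By (i), a set is strongly extraneous as soon as its elements are, so this property needs no splitting.

**Corollary 6.1** *If $K_S=K$, then $S$ is extraneous and DVS. Conversely, if $\sigma$ is not strongly inconsistent and $S$ is finite and extraneous, then $K_S=K$.*

**Proof.** The first assertion follows from Proposition 6.1(ii) and (1).

For the second, let $S'$ be the set of nontight indices in $S$, and delete them one at a time. By Lemma 2.1(ii), each deletion preserves $K$. Hence it also preserves the hypotheses of that lemma for the remaining elements of $S'$. So $K_{S'}=K$. Proposition 6.1(ii) gives $z_s\in K_S$ for $s\in S\setminus S'$, whence $K_S=K_{S'}$. ∎

**Proposition 6.2** *A set $W$ of extraneous indices splits into $\kappa(d)$ extraneous sets. For $k\ge2$, it splits into $k$ extraneous sets if every finite subset does. If $\sigma$ is not strongly inconsistent, the sets $S$ in these splittings can be chosen with $K_S=K$.*

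**Proof.** If $\sigma$ is strongly inconsistent, there are no tight indices and $W$ itself is extraneous. Otherwise, by Corollary 6.1, a finite set is extraneous exactly when it is $\pi$-removable for the identity map $\pi$. Apply Proposition 5.2, and then the first assertion of Corollary 6.1. ∎

## 7 Superfluous sets relative to the dual optimal set

The preceding tests examine the deleted indices one by one. The test for DOS also involves groups of retained indices.

**Proposition 7.1** *A set $S\subset T$ is DOS if and only if both of the following hold:*

*(i) $S$ contains no tight index;*

*(ii) every $J\subset T\setminus S$ with $0\le|J|\le n$ that is tight for $\sigma_S$ is tight for $\sigma$.*

**Proof.** A DOS set is strongly extraneous, which gives (i). If $J$ is tight for $\sigma_S$, then its indicator function belongs to $\Lambda_S^*(c)=\Lambda^*(c)$ for $c=\sum_{t\in J}a_t$. This gives (ii).

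Conversely, assume (i) and (ii). By (i), each $\lambda\in\Lambda^*(c)$ vanishes on $S$, and hence belongs to $\Lambda_S^*(c)$.

Now let $\lambda\in\Lambda_S^*(c)$. By Carathéodory's theorem, $D_S(c)$ has a feasible solution $\mu$ whose support $J$ is contained in $\operatorname{supp}\lambda$ and has at most $n$ elements. By Lemma 2.1(i), $J$ is tight for $\sigma_S$, and by (ii) it is tight for $\sigma$. So $\mu$ is optimal for both $D_S(c)$ and $D(c)$. Therefore $\Psi(\lambda)=\Psi(\mu)=v^D(c)$, and $\lambda\in\Lambda^*(c)$. ∎

**Corollary 7.1** *(i) If $S$ is strongly extraneous and $K_S=K$, then $S$ is DOS. In particular, if $\sigma$ is not strongly inconsistent, every finite strongly extraneous set is DOS.*

*(ii) If $\sigma$ is strongly inconsistent, then $S$ is DOS if and only if $\sigma_S$ is strongly inconsistent.*

**Proof.** (i) We have $v_S^D=v^D$, so both conditions of Proposition 7.1 hold. The particular case follows from Corollary 6.1.

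(ii) Here $\sigma$ has no tight sets. So $S$ is DOS exactly when $\sigma_S$ has no tight set of size at most $n$. By Lemma 2.1(i), this means that $\emptyset$ is not tight for $\sigma_S$. ∎

**Proposition 7.2** *Let $W$ be a set of DOS indices.*

*(i) If $\sigma$ is not strongly inconsistent, then $W$ splits into two DOS sets.*

*(ii) If $\sigma$ is strongly inconsistent, then $W$ splits into $\kappa(n+1)$ DOS sets. For $k\ge2$, it splits into $k$ DOS sets if every finite subset does.*

**Proof.** (i) The set $W$ contains no tight index, so all its subsets are strongly extraneous. Proposition 6.2, with $k=2$, splits $W$ into two sets $S$ with $K_S=K$. These are DOS by Corollary 7.1(i).

(ii) We use Corollary 7.1(ii) throughout. Choose a finite set $R\subset T$ that indexes an inconsistent subsystem. For each $s\in R\cap W$, choose another such set $R_s\subset T\setminus\{s\}$. Let $T'$ be the union of $R$ and these sets $R_s$. In the finite inconsistent system indexed by $T'$, every element of $W\cap T'$ is redundant. Split $W\cap T'$ into $\kappa(n+1)$ sets by Proposition 4.3, and add $W\setminus T'$ to the first one. The resulting sets are DOS.

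Now suppose that every finite subset of $W$ splits into $k\ge2$ DOS sets. Let $\mathcal E$ consist of the finite sets $E\subset W$ for which $\sigma_E$ is not strongly inconsistent. Condition (a) of Lemma 3.2 holds.

To check (b), let the sets $E_j\setminus Z$ be pairwise disjoint, and put $E:=Z\cap(E_1\cup\dots\cup E_{n+2})$. An index outside $E$ belongs to at most one of $E_1,\dots,E_{n+2}$. So any collection of at most $n+1$ constraints of $\sigma_E$ avoids some $E_j$, and is therefore consistent. By Helly's theorem, $E\in\mathcal E$.

Take $J_1,\dots,J_k$ and $J$ from Lemma 3.2, and give colour $i$ to $J_i$. For $i=1,\dots,k$ in turn, let $Y\subset W$ be the finite set of indices outside $J$ coloured so far. The set $Y\cup J_i$ misses $J\setminus J_i$, so it is not in $\mathcal E$. Hence some finite inconsistent subsystem avoids $Y\cup J_i$. Give its uncoloured indices in $W$ a colour different from $i$.

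Finally, colour the rest of $W$ arbitrarily. Each colour class is avoided by a finite inconsistent subsystem, so it is DOS. ∎

**Example 7.1** For $n\ge2$, consider

$$x_i\ge0\quad(i=1,\dots,n),\qquad x_1+\dots+x_n\ge1-\tfrac1j\quad(j=2,3,\dots).$$

Let $S$ index the second group. No index of $S$ is tight, so every finite subset of $S$ is DOS.

Each proper subset of the first group is tight for $\sigma$, because the corresponding dual problem has only one feasible solution. The whole first group is tight for $\sigma_S$ but not for $\sigma$: for $c=(1,\dots,1)'$ we have $v_S^D(c)=0$ and $v^D(c)=1$. So $S$ is not DOS. Thus neither the number $n$ in Proposition 7.1 nor the number two in Proposition 7.2(i) can be lowered.

**Example 7.2** Let $\sigma=\{x_1\ge-1/j,\ j=1,2,\dots\}$ and $S=T$. There is no tight index and the empty set is tight, so $S$ is DOS and extraneous. However, $S$ is neither redundant nor DVS. Hence the implication from extraneous to DVS, proved in [9, Proposition 5.3] for one index of a consistent system, fails for infinite sets.

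## 8 Conclusion

**Proof of Theorem 1.1.** Statement (i) and the "if" part of (ii) follow from:

- Propositions 4.1 and 4.3, for redundant, PVS and POS;
- Propositions 5.1 and 5.2, for DVS;
- Proposition 6.2, for extraneous;
- Proposition 7.2, for DOS.

For the "only if" part of (ii), note that the first five properties pass to subsets. So does DOS when $\sigma$ is strongly inconsistent, by Corollary 7.1(ii). In the remaining case, every finite subset of $W$ is DOS by Corollary 7.1(i).

For (iii), let $\sigma$ be finite and consistent. The cones $K_S$ are then closed, so a redundant set satisfies $K_S=K$ by Proposition 4.1. Together with Proposition 5.1 and Corollary 6.1, this shows that the first five properties coincide. Example 4.1 therefore proves the first assertion of (iii). Example 7.1 proves the second.

In Example 4.2, each constraint $x_i\ge0$ is redundant, and it is DOS by Corollary 7.1(ii). It is also DVS. Indeed, if $s$ is its index, then $K_s$ contains both $e$ and $(a_s,-1)$, so $v_s^D(a_s)=+\infty$. Deleting two or more of these constraints leaves a consistent system, so such a set is neither redundant, nor DVS, nor DOS. With Proposition 4.1, this proves the last assertion. ∎

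The restriction $k\ge2$ in (ii) is necessary. Example 7.1 shows this for DOS, and infinitely many copies of $x_1\ge0$ show it for the other five properties.

For every system and every set $S$, we have established the implications

$$K_S=K\ \Longrightarrow\ \text{DVS}\ \Longrightarrow\ \text{redundant}\iff\text{PVS}\iff\text{POS},$$

$$\text{DOS}\ \Longrightarrow\ \text{strongly extraneous}\ \Longrightarrow\ \text{extraneous}\ \Longleftarrow\ K_S=K .$$

If $S$ is finite and $\sigma$ is not strongly inconsistent, the first and last arrows in the second line are equivalences. Examples 7.1 and 7.2 show that finiteness is needed for each.

Taking $W$ to be the set of all individually superfluous indices gives another form of the main result. For each of the mappings $F$, $v$, $F^*$, $v^D$ and $\Lambda^*$, there are $\kappa(d)$ subsystems of $\sigma$ that each reproduce that mapping, and whose common constraints are exactly those that cannot be deleted individually.
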